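# Homogeneity Tests of Covariance under Arbitrary Temporal Dependence: A Sharp Dimension Threshold and the Worst-Case Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harm temporal dependence can do to the max-type test of Santo and Zhong (2020), which compares $T$ covariance matrices of dimension $p$ using $n$ independent Gaussian subjects. Existing theory requires the dependence to decay, and the critical value is obtained from an estimated correlation matrix of order $T-1$. We show that neither is needed in high dimensions. For identity covariance and $\log\log T=n^{o(1)}$, the Gaussian approximation of the statistic holds under every temporal dependence if and only if $T=o(p^2)$. Sufficiency extends to any covariance, with $p$ replaced by an effective rank. In this range we find the worst-case size of the test that uses the Darling–Erdős critical value for independent measurements. At nominal level $\alpha$, it tends to $\alpha$ over all stationary dependence structures and to $2\alpha-\alpha^2$ over all dependence structures. If $T\ge p^{2+c}$ for some $c>0$, it tends to one. The positive results rest on the pairwise form of the statistic and are false for the CUSUM statistic.

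*Keywords:* Change points, Covariance matrix, Effective rank, High-dimensional functional data, Least favorable dependence

## 1. Introduction

In task-based fMRI studies, the covariance matrix of the signals from different brain regions measures functional connectivity, and its changes are read as boundaries between perceived events. The *Sherlock* data of Chen et al. (2017), for example, contain 1,976 scans of each subject. Different subjects may be treated as independent. The scans of one subject may not, and it is hard to defend any particular model for their dependence while the stimulus keeps changing.

Let $Y_{it}$ be the $p$-dimensional measurement of subject $i\le n$ at time $t\le T$, with covariance matrix $\Sigma_t$. The testing problem is
$$H_0:\ \Sigma_1=\cdots=\Sigma_T=\Sigma\qquad\text{versus}\qquad H_1:\ \Sigma_\tau\ne\Sigma_{\tau+1}\ \text{ for some }\tau<T. \tag{1}$$

For independent groups, high-dimensional tests of (1) were developed by Li and Chen (2012) and Mei et al. (2024), among others. Zhong et al. (2019) allowed temporal dependence with $T$ fixed. The closest work to ours is Santo and Zhong (2020); see also Zhong (2023). They let $T$ diverge and maximize, over all splits of the time axis, a standardized estimate of the average distance between covariance matrices on opposite sides of the split. Their null limit requires trace conditions on the cross-covariances and summable temporal dependence. For mean changes in a single high-dimensional series, Wang et al. (2026) recently obtained a Darling–Erdős limit under stationarity and rapidly decaying dependence.

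All of these results restrict the dependence. We ask what happens to the test of Santo and Zhong when the dependence is chosen by an adversary. The adversary may try to destroy the normality of the statistics, or to inflate their maximum by making them nearly uncorrelated.

Our theoretical contribution is to determine how far each attempt can succeed. First, we prove a sharp inequality for the effective rank of the covariance operator behind the statistic. It shows that normality cannot be destroyed when $T$ is small compared with the *square* of the effective dimension. More generally, only a memory length $\beta\le T$ has to be that small. Second, we show that the $T-1$ statistics can never be nearly uncorrelated. Their Gaussian maximum is dominated by that of two Ornstein–Uhlenbeck processes run for a time of order $\log T$. Asymptotically, the worst dependence among $T$ measurements acts like independence among $T^2$ measurements.

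Computationally, the correlation matrix need not be estimated. The whole test costs $O(pn^2T^2)$ operations. Santo and Zhong report $O(pn^2T^4)$ for their exact calibration and $O(pn^2T^3)$ for an approximation to it.

Section 2 gives the model. Section 3 establishes the Gaussian approximations, Section 4 treats critical values and computation, and Section 5 shows that the dimension threshold is sharp. All proofs are in the Supplementary material that follows Section 5.

## 2. Data model and basic setting

We use the model of Santo and Zhong (2020),
$$Y_{it}=\mu_t+\Gamma_tZ_i, \tag{2}$$
where $Z_1,\dots,Z_n$ are independent $N(0,I_m)$ vectors, $n\ge 8$ and $T\ge2$. The means $\mu_t$ and the $p\times m$ matrices $\Gamma_t$ are unknown and arbitrary. Put $C_{sh}=\Gamma_s\Gamma_h^{\top}$, so that $C_{ss}=\Sigma_s$. The model is *stationary* if $C_{sh}$ depends only on $s-h$.

Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_k$ for the Schatten $k$-norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\preceq$ for the positive semidefinite order. With $\lambda=\max_s\|\Sigma_s\|$, define the effective dimension and the memory length by
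$$r=\lambda^{-2}\min_s\operatorname{tr}(\Sigma_s^2),\qquad \beta=\lambda^{-2}\max_s\sum_{h=1}^T\|C_{sh}\|^2 .$$
Always $1\le\beta\le T$. If all eigenvalues are bounded away from zero and infinity, then $r\asymp p$.

Let $\mathbb S_m$ be the space of symmetric $m\times m$ matrices, and define $\Phi_s:\mathbb S_m\to\mathbb S_p$ by $\Phi_s(M)=\Gamma_sM\Gamma_s^\top$. For $1\le t<T$, put $w(t)=t(T-t)$, $t_*=\min(t,T-t)$ and
$$K_{sh}=(\Phi_s-\Phi_h)^*(\Phi_s-\Phi_h),\qquad B_t=\sum_{s\le t<h}K_{sh},\qquad A_t=B_t/w(t).$$
We exclude the case $\Phi_1=\dots=\Phi_T$, in which the statistics below vanish identically. Then $A_t\neq0$, and we set
$$a_t=A_t/\|A_t\|_2,\qquad \rho_t=\|a_t\|.$$
Thus $\rho_t^{-2}$ is the effective rank of $A_t$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except in Theorem 5 and its proof.

## 3. Homogeneity tests of covariance matrices

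The distance used by Santo and Zhong is
$$D_t=\frac1{w(t)}\sum_{s\le t<h}\operatorname{tr}\{(\Sigma_s-\Sigma_h)^2\}=\langle I,A_tI\rangle .$$
Let $\sum^*$ denote summation over distinct indices, and let $P_n^k=n!/(n-k)!$. Their unbiased estimator can be written as
$$\hat D_{nt}=\frac1{w(t)}\sum_{s\le t<h}(U_{ss}+U_{hh}-2U_{sh}),\qquad U_{sh}=\frac1{4P_n^4}\sum^*_{i,j,k,l}\{(Y_{is}-Y_{ks})^\top(Y_{jh}-Y_{lh})\}^2 .$$
Its leading variance is
$$\sigma_{nt}^2=\sigma_{nt,0}^2+\frac8n\|A_tI\|_2^2,\qquad \sigma_{nt,0}^2=\frac{8\|A_t\|_2^2}{n(n-1)},$$
and $A_tI=0$ under $H_0$.

Normality of $\hat D_{nt}$ is governed by $\rho_t$. The following inequality is the basis of this section. It does not assume $H_0$.

**Theorem 1.** *For every model (2) and every $t$,*
$$\rho_t\le C\left\{\frac1{\sqrt r}+\frac{\min(t_*,\beta)}{r\sqrt{t_*}}\right\}.$$
*Over all models with $\Sigma_1=\dots=\Sigma_T=I_p$, the supremum of $\rho_t$ lies between two constant multiples of $\min\{1,\ p^{-1/2}+t_*^{1/2}/p\}$.*

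The reason is a dichotomy. If most coordinates stay nearly fixed over time, any coordinate that moves changes a whole row of $Y_{it}Y_{it}^\top$, which gives $r$ degrees of freedom. If most coordinates move, about $r^2$ entries change, and averaging over time can remove at most a factor $t_*$.

**Theorem 2.** *Under $H_0$ or $H_1$, for every $t$, the Wasserstein distance between the law of $(\hat D_{nt}-D_t)/\sigma_{nt}$ and $N(0,1)$ is at most $C(n^{-1/2}+r^{-1/2}+\beta^{1/2}/r)$.*

To studentize, we replace the plug-in variance estimator of Santo and Zhong by an exactly unbiased one, of the type used by Chen et al. (2010). For $i\le n'=\lfloor n/2\rfloor$, let $\tilde Y_{is}=(Y_{2i-1,s}-Y_{2i,s})/\sqrt2$, and define
$$\Delta_t(i,j)=\frac1{w(t)}\sum_{s\le t<h}\big\langle \tilde Y_{is}\tilde Y_{is}^\top-\tilde Y_{ih}\tilde Y_{ih}^\top,\ \tilde Y_{js}\tilde Y_{js}^\top-\tilde Y_{jh}\tilde Y_{jh}^\top\big\rangle,$$
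$$\hat\sigma_{nt,0}^2=\frac1{2n(n-1)P_{n'}^4}\sum^*_{i,j,k,l}\{\Delta_t(i,j)-\Delta_t(i,l)-\Delta_t(k,j)+\Delta_t(k,l)\}^2. \tag{3}$$
The test statistic is $\mathcal M_n=\max_t\hat D_{nt}/\hat\sigma_{nt,0}$.

Let $(G_t)$ be a centered Gaussian vector with covariances $R_{tq}=\langle a_t,a_q\rangle$. Under $H_0$, $R_{tq}$ is the leading term of $\operatorname{corr}(\hat D_{nt},\hat D_{nq})$. All model parameters may depend on $n$, and we use two conditions as $n\to\infty$.

**A1.** $\beta=o(r^2)$.

**A2.** $\log\log(3T)=o\{\min(n,r)^\delta\}$ for every $\delta>0$.

**Theorem 3.** *Under $H_0$, A1 and A2,*
$$\sup_u\left|\operatorname{pr}(\mathcal M_n\le u)-\operatorname{pr}\big(\max_tG_t\le u\big)\right|\to0 .$$

If $T=o(r^2)$, then A1 holds for every temporal dependence, and A2 only asks that $\log\log(3T)=n^{o(1)}$.

For comparison, Condition C4 of Santo and Zhong requires $\operatorname{tr}(C_{sh}C_{sh}^\top)\asymp\psi^{1/2}(|s-h|)\operatorname{tr}(\Sigma^2)$ with $\sum_k\psi^{1/2}(k)<\infty$. This forces $\beta=O(r)$. Hence, under A2, Theorem 3 covers every dependence allowed by C4, and it needs neither their C1 nor their C3. Its proof follows the approach of Chernozhukov et al. (2015) and Koike (2019), with a different smoothing function that avoids a logarithmic loss in A1.

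## 4. Critical values and computation

Let $\mathcal U$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|x-y|}$, and put $H_\ell(u)=\operatorname{pr}(\sup_{[0,\ell]}\mathcal U\le u)$. Let $\varphi$ be the standard normal density. It is classical (Darling and Erdős, 1956; Leadbetter et al., 1983, Chapter 12) that
$$H_\ell(u)\to e^{-\kappa}\quad\text{if }\ \ell\to\infty,\ u\to\infty\ \text{ and }\ \ell u\varphi(u)\to\kappa . \tag{4}$$
For $0<\alpha<1$ and large $T$, let $u_T=u_T(\alpha)>1$ solve
$$(\log T)\,u_T\,\varphi(u_T)=-\log(1-\alpha).$$
This is the one-sided Darling–Erdős critical value, and $u_T\sim(2\log\log T)^{1/2}$.

Fix any $\Sigma\ne0$, which may depend on $T$. Let $\mathcal P$ be the class of all models satisfying $H_0$ with this $\Sigma$, and let $\mathcal P_{\rm st}$ be its stationary members.

**Theorem 4.**

*(a) For every $T$, every $u$ and every model in $\mathcal P$,*
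$$\operatorname{pr}(\max_tG_t\le u)\ge H_{\ell_T}(u)^2,\qquad \ell_T=\tfrac12\log(2T^3).$$

*(b) As $T\to\infty$, $\ \sup_{\mathcal P_{\rm st}}\operatorname{pr}(\max_tG_t>u_T)\to\alpha$. Temporal independence attains this limit.*

*(c) As $T\to\infty$, $\ \sup_{\mathcal P}\operatorname{pr}(\max_tG_t>u_T)\to2\alpha-\alpha^2$.*

Theorem 3 holds along every sequence of models, so it applies uniformly over these classes.

**Corollary 1.** *If $T\to\infty$, $T=o(r^2)$ and $\log\log T=n^{o(1)}$, then*
$$\sup_{\mathcal P_{\rm st}}\operatorname{pr}(\mathcal M_n>u_T)\to\alpha,\qquad \sup_{\mathcal P}\operatorname{pr}(\mathcal M_n>u_T)\to2\alpha-\alpha^2 .$$

Thus stationary dependence, however long its memory, needs no correction of the critical value. The critical value $u_T(1-\sqrt{1-\alpha})$ has asymptotic worst-case size exactly $\alpha$ over all dependence structures. Part (a) gives a conservative critical value that does not require $T\to\infty$.

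Power is also unaffected to first order by this correction. Since $\|A_tI\|_2^2\le\|A_t\|_2D_t$, we have $\sigma_{nt}^2\le\sigma_{nt,0}^2+3\sigma_{nt,0}D_t$. By Lemma 2 below and Chebyshev's inequality, the power tends to one as $n,T\to\infty$ whenever
$$\liminf\ \max_t\frac{D_t}{\sigma_{nt,0}\,(2\log\log T)^{1/2}}>1 .$$

To compute the test, form the inner products of all pairs of observations, at cost $O(pn^2T^2)$. Expanding the squares reduces each fourfold sum over subjects to row, column and total sums, at cost $O(n^2)$. Cumulative sums over time then give all $\hat D_{nt}$ and $\hat\sigma_{nt,0}$ in $O(n^2T^2)$ further operations.

## 5. Sharpness of the dimension threshold

**Theorem 5.** *Let $\Sigma=I_p$ and $n,p\to\infty$.*

*(a) If $\liminf T/p^2>0$, there are models in $\mathcal P$ for which $\hat D_{nt}/\sigma_{nt}$ is not asymptotically standard normal at $t=\lfloor T/2\rfloor$ and the conclusion of Theorem 3 fails.*

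*(b) If $T\ge p^{2+c_0}$ for a fixed $c_0>0$ and $\log\log T=n^{o(1)}$, then $\sup_{\mathcal P}\operatorname{pr}(\mathcal M_n>u_T)\to1$.*

Theorems 3 and 5(a) give the equivalence stated in the abstract.

The pairwise form of $D_t$ is essential. The CUSUM statistic, which compares the *averages* of $\Sigma_s$ on the two sides, replaces $A_t$ by a multiple of $S_t^*S_t$, where $S_t=\sum_{s\le t}(\Phi_s-\bar\Phi)$ and $\bar\Phi=T^{-1}\sum_s\Phi_s$. Take $T=4$, let the first coordinate follow the path $(\xi,-\xi,\xi',-\xi')$ with $\xi,\xi'$ independent, and keep the other coordinates constant in time. Then $S_2$ has rank one for every $p$, so Theorem 1 has no analogue. Next take $x_s=e_s-e_{s-1}$ in the construction of Section S5, with $e_0=e_T=0$. The $T-1$ CUSUM statistics can then be made as nearly uncorrelated as we wish, so Theorem 4 has no analogue either.

Our results have limits. They use Gaussianity, and under strong spatial correlation $r$ may be much smaller than $p$. We have not determined the worst-case size when $T$ is between $p^2$ and $p^{2+o(1)}$, and we report no simulations.

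## Supplementary material

### S1. Preliminaries

For vectors, write $x\circ y=(xy^\top+yx^\top)/2$, so that $|x||y|/\sqrt2\le\|x\circ y\|_2\le|x||y|$. We use the following elementary facts.

Positive semidefinite operators have nonnegative inner products. Hence $\|\cdot\|_2$ is monotone on them, $\|\cdot\|_2^2$ is superadditive, and
$$0\preceq A\preceq A'\quad\Longrightarrow\quad\langle A,A'\rangle\ge\|A\|_2^2. \tag{5}$$

For all $s,g,h$ and $0<\gamma<1$,
$$K_{sh}\preceq\gamma^{-1}K_{sg}+(1-\gamma)^{-1}K_{gh}. \tag{6}$$
We take $\gamma=1/2$ unless stated otherwise.

If a matrix $L$ has singular values $l_i$, the map $\mathcal L(M)=LML^\top$ on symmetric matrices has singular values $l_il_j$, $i\le j$. Therefore
$$2^{-1/k}\|L\|_k^2\le\|\mathcal L\|_k\le\|L\|_k^2. \tag{7}$$

The map $\Phi_s\Phi_h^*$ has this form with $L=C_{sh}$. Put $V_{\mathcal S}=\sum_{s\in\mathcal S}\Phi_s^*\Phi_s$. Its nonzero spectrum is that of the block operator $(\Phi_s\Phi_h^*)_{s,h\in\mathcal S}$, so
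$$\|V_{\mathcal S}\|\le\lambda^2\min(|\mathcal S|,\beta),\qquad \|V_{\mathcal S}\|_2^2\le\sum_{s,h\in\mathcal S}\|C_{sh}\|_2^4,\qquad A_t\preceq\frac{2V_{\{s\le t\}}}t+\frac{2V_{\{s>t\}}}{T-t}. \tag{8}$$

Finally, a polynomial $\xi$ of degree at most 8 in Gaussian variables satisfies $\|\xi\|_{L^k}\le k^4\|\xi\|_{L^2}$ for $k\ge2$ (Janson, 1997, Theorem 5.10). By Minkowski's inequality this also holds for vector-valued $\xi$.

**Lemma 1.** *Let $\xi_t$ be finitely many such polynomials.*

*(i) If there are $N$ of them, then $E\max|\xi_t|\le C\log^4(2N)\max\|\xi_t\|_{L^2}$.*

*(ii) Suppose $\|\xi_t-\xi_q\|_{L^2}\le K|\theta_t-\theta_q|^{1/2}$ for labels $\theta_t$ in an interval of length $\delta$. Then $\|\max_{t,q}|\xi_t-\xi_q|\|_{L^k}\le CKk^4\delta^{1/2}$ for $k\ge4$.*

*(iii) If the indices form $J$ sets, each as in (ii) with $\delta\le1$, and $\|\xi_t\|_{L^2}\le K$, then $E\max|\xi_t|\le CK\log^4(2J)$.*

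*Proof.* For (i), bound the maximum by the $\ell^k$ norm with $k\asymp\log(2N)$. For (ii), cut the interval into $2^l$ equal parts for each $l$, and link a representative of each nonempty part to that of its parent. The largest link at level $l$ has $L^k$ norm at most $2^{l/k}Kk^4(2^{1-l}\delta)^{1/2}$, and these bounds are summable. For (iii), apply (ii) with $k\asymp\log(2J)$. ∎

Put $X_i=Z_iZ_i^\top-I$, which has covariance operator $2\,\mathrm{Id}$ on $\mathbb S_m$. For self-adjoint $a$, define
$$F(a)=\{8n(n-1)\}^{-1/2}\sum_{i\ne j}\langle X_i,aX_j\rangle .$$
Then $F(a)$ lies in the fourth Wiener chaos and $EF(a)F(b)=\langle a,b\rangle$.

A centered U-statistic of fixed order $k$ whose kernel has $L^2$ norm $K$ has $L^2$ norm at most $CKn^{-1/2}$. If it is completely degenerate, the bound is $CKn^{-k/2}$.

**Lemma 2.** *We have*
$$\hat D_{nt}-D_t=\frac2n\sum_i\langle A_tI,X_i\rangle+\sigma_{nt,0}F(a_t)+\mathrm{Rem},\qquad \|\mathrm{Rem}\|_{L^2}\le Cn^{-1/2}\sigma_{nt}.$$
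*Under $H_0$, $\mathrm{Rem}=\sigma_{nt,0}\,e(a_t)$, where $e$ is linear and $\|e(a)\|_{L^2}\le Cn^{-1/2}\|a\|_2$.*

*In every model, $\hat\sigma^2_{nt,0}/\sigma^2_{nt,0}=1+v(a_t,a_t)$, where $v$ is symmetric and bilinear, has mean zero, and satisfies $\|v(a,b)\|_{L^2}\le Cn^{-1/2}\|a\|_2\|b\|_2$. Both $e$ and $v$ are Gaussian polynomials of degree at most 8.*

*Proof.* Let
$$W_{ik}=\tfrac12(Z_i-Z_k)(Z_i-Z_k)^\top=I+\tfrac12(X_i+X_k)-Z_i\circ Z_k .$$
Then $\hat D_{nt}$ is the average of $\langle W_{ik},A_tW_{jl}\rangle$ over distinct indices. Expanding gives the displayed terms, and Rem is the average of
$$-2\langle A_tI,Z_i\circ Z_k\rangle-2\langle X_i,A_t(Z_j\circ Z_l)\rangle+\langle Z_i\circ Z_k,A_t(Z_j\circ Z_l)\rangle .$$
These kernels are completely degenerate of orders 2, 3 and 4. Their $L^2$ norms are at most $C\|A_tI\|_2$, $C\|A_t\|_2$ and $C\|A_t\|_2$, and the first vanishes under $H_0$. This proves the claims about Rem.

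With $W_i=W_{2i-1,2i}$, the expression in braces in (3) equals $f(A_t)$, where $f(a)=\langle W_i-W_k,a(W_j-W_l)\rangle$. We have $Ef(a)f(b)=16\langle a,b\rangle$ and $\|f(a)\|_{L^4}\le C\|a\|_2$. Take $v(a,b)$ to be the centered U-statistic with kernel $f(a)f(b)/16$. ∎

**Lemma 3.** *If $\|a\|_2=\|b\|_2=1$, then*
$$\tfrac14\nabla F(a)\cdot\nabla F(b)=\langle a,b\rangle+\tau'(a,b)+\tau''(a,b),$$
*where $\tau'$ and $\tau''$ are Gaussian polynomials of degree at most 6 with*
$$\|\tau'\|_{L^2}\le C\min(\|a\|,\|b\|),\qquad \|\tau''\|_{L^2}\le Cn^{-1/2}.$$

*Proof.* The gradient with respect to $Z_i$ is $4\{8n(n-1)\}^{-1/2}\sum_{j\ne i}(aX_j)Z_i$. The left side therefore equals
$$\frac1{2n(n-1)}\sum_i\sum_{j,k\ne i}Z_i^\top(aX_j)(bX_k)Z_i .$$
The terms with $j=k$ form a U-statistic with mean $\langle a,b\rangle$. Its kernel is bounded in $L^2$, because $E|(aX_j)Z_i|^2=2$ and hence $E|(aX_j)Z_i|^4\le C$.

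For $j\ne k$, the summand is $\langle aX_j,bX_k\rangle+\operatorname{tr}\{(aX_j)(bX_k)X_i\}$. The first parts sum to $\tau'$, whose $L^2$ norm is at most $C\|ab\|_2\le C\min(\|a\|,\|b\|)$. The second part is completely degenerate of order 3 with bounded second moment, so it contributes at most $Cn^{3/2}/n^2$ in $L^2$. ∎

Put $\Psi_s=\Phi_s-\bar\Phi$, $Q_t=\sum_{s\le t}\Psi_s^*\Psi_s$ and $Q=Q_T$. Expanding the squares gives
$$B_t=(T-t)Q_t+t(Q-Q_t)+2S_t^*S_t,\qquad t_*Q\preceq B_t\preceq\sum_{s<h}K_{sh}=TQ. \tag{9}$$
For $t\le T/2$, define
$$\Theta_t=Q_t+\frac t{T-t}(Q-Q_t),\qquad \Omega_t=\frac{2S_t^*S_t}{T-t},\qquad \theta_t=\log\frac{\|\Theta_t\|_2}{\lambda^2r\beta^{1/2}}+\frac tT .$$
For $t>T/2$, define $\theta_t$ by reversing time. We state arguments for the left half only when the right half follows in this way.

**Lemma 4.** *For $t\le q\le T/2$, we have $tA_t=\Theta_t+\Omega_t$ and*
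$$\frac tTQ\preceq\Theta_t\preceq\Theta_q\preceq Q,\qquad 0\preceq\Omega_t\preceq\frac{4t}T\Theta_t,\qquad \|a_t-a_q\|_2^2\le C(\theta_q-\theta_t).$$
*In particular, the labels $\theta_t$ with $t_0\le t\le T/2$ lie in an interval of length $\log(T/t_0)+1/2$.*

*Proof.* The identity is (9). The coefficient of each $\Psi_s^*\Psi_s$ in $\Theta_t$ lies in $[t/T,1]$ and is nondecreasing in $t$. The bound on $\Omega_t$ follows from $S_t^*S_t\preceq tQ_t$.

By (5),
$$\|\Theta_q-\Theta_t\|_2^2\le\|\Theta_q\|_2^2-\|\Theta_t\|_2^2\le2\|\Theta_q\|_2^2\log(\|\Theta_q\|_2/\|\Theta_t\|_2).$$
Also $\|S_q-S_t\|_4^2\le(q-t)\|\Theta_q\|_2$, while $\|S_t\|_4^2$ and $\|S_q\|_4^2$ are at most $T\|\Theta_q\|_2$. Hölder's inequality gives
$$\|\Omega_q-\Omega_t\|_2\le C\{(q-t)/T\}^{1/2}\|\Theta_q\|_2 .$$
Combine these with $\|a_t-a_q\|_2\le2\|qA_q-tA_t\|_2/\|\Theta_q\|_2$. ∎

### S2. Proof of Theorem 1

Rescale so that $\lambda=1$, and reverse time if necessary so that $t=t_*$. We may assume $r\ge1$, since $\rho_t\le1$. By (8),
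$$\|A_t\|\le4\min(t,\beta)/t. \tag{10}$$
It therefore suffices to prove the dichotomy
$$\|A_t\|_2\ge c\,r/\sqrt t\qquad\text{or}\qquad\rho_t\le C_0r^{-1/2}, \tag{11}$$
with absolute constants $c$ and $C_0$.

Let $\Phi_+=(T-t)^{-1}\sum_{h>t}\Phi_h$ and $\mathcal G=\{s\le t:\|\Phi_s-\Phi_+\|_4\le\sqrt r/10\}$. By Jensen's inequality and superadditivity,
$$\|A_t\|_2^2\ge t^{-2}\sum_{s\le t}\|\Phi_s-\Phi_+\|_4^4 .$$
If $|\mathcal G|<t/2$, this gives the first alternative. Assume from now on that $|\mathcal G|\ge t/2$.

*Step 1: a common subspace.* Fix $g_0\in\mathcal G$ and let $L=\Gamma_{g_0}^\top/\|\Sigma_{g_0}\|_2^{1/2}$. Then $\|L\|_4=1$ and $\|\Gamma_{g_0}L\|_2^2=\|\Sigma_{g_0}\|_2\ge\sqrt r$. Let $\mathcal L(M)=LML^\top$. For $g\in\mathcal G$, (7) and Hölder's inequality give
$$\|\Gamma_gL\|_2^2\ge\|\Phi_g\mathcal L\|_2\ge\|\Phi_{g_0}\mathcal L\|_2-\|\Phi_g-\Phi_{g_0}\|_4\ge(2^{-1/2}-\tfrac15)\sqrt r\ge\sqrt r/2 .$$

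*Step 2: one pair of times.* Take $g\in\mathcal G$ and any $h$. Put $U=\Gamma_g\pm\Gamma_h$ and $V=\Gamma_g\mp\Gamma_h$, with the sign chosen so that $\|UL\|_2\ge\|VL\|_2$. The parallelogram law gives $\|UL\|_2^2\ge\sqrt r/2$. The map $\mathcal D=\Phi_g-\Phi_h$ satisfies
$$2\mathcal D(M)=UMV^\top+VMU^\top,\qquad 2\mathcal D(x\circ y)=Vx\circ Uy+Ux\circ Vy. \tag{12}$$

Let $y_k$ be the columns of $L$, and put $u_k=Uy_k$ and $v_k=Vy_k$. Then
$$\|\mathcal D\mathcal L\|_2^2=\sum_{k,l}\|\mathcal D(y_k\circ y_l)\|_2^2=\frac12\sum_{k,l}\|u_k\circ v_l\|_2^2+\frac12\sum_{k,l}\langle u_k\circ v_l,u_l\circ v_k\rangle .$$
The last sum equals $\frac12\langle(UL)^\top UL,(VL)^\top VL\rangle+\frac12\langle UL,VL\rangle^2\ge0$. Hence
$$\|\mathcal D\mathcal L\|_2^2\ge\tfrac14\|UL\|_2^2\|VL\|_2^2. \tag{13}$$

For a unit vector $x$, (12) and $|Ux|\le2$ give
$$|Vx|^2|u_k|^2\le16\|\mathcal D(x\circ y_k)\|_2^2+16|v_k|^2 .$$
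Define $\mathcal J_xz=x\circ Lz$, so that $\|\mathcal J_x\|_4\le1$. Summing over $k$ and using (13), we obtain
$$|Vx|^2\le\langle K_{gh},\mathcal H_x\rangle,\qquad \mathcal H_x=32r^{-1/2}\mathcal J_x\mathcal J_x^*+256r^{-1}\mathcal L\mathcal L^* .$$
The operator $\mathcal H_x$ is positive semidefinite, does not depend on $(g,h)$, and has $\|\mathcal H_x\|_2\le288r^{-1/2}$.

Now let $M=\sum_i\nu_ix_ix_i^\top$ be the spectral decomposition of a matrix with $\|M\|_2=1$. Put $\mathcal H=4\sum_i\nu_i^2\mathcal H_{x_i}$. By (12),
$$\langle M,K_{gh}M\rangle\le4\|VM\|_2^2=4\sum_i\nu_i^2|Vx_i|^2\le\langle K_{gh},\mathcal H\rangle. \tag{14}$$

*Step 3: all pairs.* Let
$$A'=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\Big\{\frac1t\sum_{s\le t}K_{gs}+\frac1{T-t}\sum_{h>t}K_{gh}\Big\}.$$
Averaging (6) over $g\in\mathcal G$ gives $A_t\preceq2A'$. Averaging it over the times after $t$ gives $t^{-2}\sum_{g,s\le t}K_{gs}\preceq4A_t$. Since $|\mathcal G|\ge t/2$, it follows that $A'\preceq10A_t$. By (14),
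$$\langle M,A_tM\rangle\le2\langle A',\mathcal H\rangle\le20\langle A_t,\mathcal H\rangle\le C_0r^{-1/2}\|A_t\|_2 .$$
This proves (11).

*Sharpness.* Let a subject's measurement at time $s$ be $(y_s,\varepsilon_s)$, with $\varepsilon_s\sim N(0,I_{p-1})$ independent of all the $y_h$. Take $y_s=\xi$ for $s\le t$ and $y_s=\xi'$ for $s>t$, where $\xi$ and $\xi'$ are independent standard normal variables.

If $\varepsilon_s$ is constant in time, then $A_t$ has rank at most $p$, so $\rho_t\ge p^{-1/2}$. If the $\varepsilon_s$ are independent, (8) gives $\|A_t\|_2\le C(1+p/\sqrt{t_*})$. Evaluating $A_t$ at the rank-one projection onto the coordinate $\xi$ gives $\|A_t\|\ge1$. Hence $\rho_t\ge c\min(1,\sqrt{t_*}/p)$. ∎

### S3. Proof of Theorem 2

By Lemma 2, the standardized statistic is within $Cn^{-1/2}$ in $L^2$ of $c_1F^{(1)}+c_2F(a_t)$. Here $c_1^2+c_2^2=1$ and
$$F^{(1)}=(2n)^{-1/2}\sum_i\langle M,X_i\rangle,\qquad \|M\|_2=1,$$
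which lies in the second chaos. The Malliavin–Stein bound (Nourdin and Peccati, 2012, Theorem 5.1.3) shows that the Wasserstein distance of this combination from $N(0,1)$ is at most $E|1-\tau|$, where
$$\tau=\{c_1\nabla F^{(1)}+c_2\nabla F(a_t)\}\cdot\{c_1\nabla F^{(1)}/2+c_2\nabla F(a_t)/4\}.$$

The term $|\nabla F^{(1)}|^2/2=n^{-1}\sum_i|MZ_i|^2$ is within $Cn^{-1/2}$ of 1 in $L^2$. The cross term is a multiple, of order $n^{-3/2}$, of
$$\sum_{i\ne j}\big[\langle a_tM,X_j\rangle+\operatorname{tr}\{M(a_tX_j)X_i\}\big],$$
so its $L^2$ norm is at most $C(\rho_t+n^{-1/2})$. Lemma 3 handles the remaining term. Thus $E|1-\tau|\le C(\rho_t+n^{-1/2})$. Apply Theorem 1 and $\min(t_*,\beta)\le(t_*\beta)^{1/2}$. ∎

### S4. Proof of Theorem 3

Rescale so that $\lambda=1$. Write $\eta=\beta^{1/2}/r\to0$ and $F_t=F(a_t)$.

*Step 1: where $\rho_t$ can be large.* Let $\mathcal B=\{t:\rho_t>C_0r^{-1/2}\}$. For $t\in\mathcal B$ with $t\le T/2$, (11) and Lemma 4 give $\|\Theta_t\|_2\ge t\|A_t\|_2/3\ge cr\sqrt t$. With (10), this yields
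$$\rho_t\le\frac{4\min(t,\beta)}{\|\Theta_t\|_2}\le C\min\Big(\frac{\|\Theta_t\|_2}{r^2},\frac\beta{\|\Theta_t\|_2}\Big)\le C\eta\,e^{-|\theta_t|}. \tag{15}$$

Split each half of the time axis into blocks according to the integer $\lfloor\theta_t\rfloor$. Number the nonempty blocks $j=1,\dots,J$ in increasing order of $|\lfloor\theta_t\rfloor|$. Then $J\le2\log T+5$, and $|\theta_t|\ge j/4-2$ in block $j$. Put $\Lambda=\log(2J)$.

By Lemmas 1(iii) and 4, $\max|F_t|$ and $\max|G_t|$ are $O_p(\Lambda^4)$. We have $v(a,a)-v(b,b)=v(a-b,a+b)$, so the same lemmas apply to $e(a_t)$ and $v(a_t,a_t)$. Lemma 2 then gives
$$\max_t|\hat D_{nt}/\hat\sigma_{nt,0}-F_t|=O_p(n^{-1/2}\Lambda^8). \tag{16}$$

*Step 2: reduction to a net.* It suffices to treat an arbitrary sequence $u=u_n$ and to pass to subsequences. If $u\to-\infty$, both probabilities tend to 0, because $F_1$ and $G_1$ have variance one. If $u\to\infty$ and $u>\Lambda^5$, both tend to 1. Two cases remain:

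- $u$ is bounded, and we put $j_0=0$;
- $u\to\infty$ with $u\le\Lambda^5$, and we put $j_0=\lceil u\rceil$.

In the second case, the maxima of $|F_t|$ and $|G_t|$ over the first $j_0$ blocks are $O_p\{\log^4(2j_0)\}=o_p(u)$. These blocks can therefore be ignored. If no block is left, both probabilities tend to 1.

Fix $\delta_0\in(0,1)$ and let $\delta=\delta_0/(1+|u|)$. For $j>j_0$, cut the unit label interval of block $j$ into $m_j=\lceil j^2\delta^{-5}\rceil$ equal cells. Let $\mathcal N$ contain one index from each nonempty cell, so that $N=|\mathcal N|\le CJ^3\delta^{-5}$.

By Lemma 1(ii) with $k=4$, the probability that $F$ or $G$ oscillates by more than $\delta$ in some cell is at most
$$C\delta^{-4}\sum_jm_j^{-1}\le C\delta .$$
By A2, the error in (16) is $o_p(\delta)$.

*Step 3: Gaussian comparison on the net.* Let $\psi(y)=e^{1-1/y}$ for $y>0$ and $\psi(y)=0$ otherwise. Let $\omega$ be a fixed smooth nonincreasing function with $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$. For $z\in\mathbb R$, put
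$$f(x)=\omega\Big[\sum_{t\in\mathcal N}\psi\{(x_t-z)/\delta\}\Big].$$
Then $1\{\max x_t\le z\}\le f(x)\le1\{\max x_t\le z+\delta\}$.

Write $y_t=(x_t-z)/\delta$. The derivatives of $f$ vanish unless $\sum\psi(y_t)\le1$, in which case every $y_t\le1$. For $0<y\le1$, both $\psi'$ and $|\psi''|$ are at most $\psi(y)y^{-4}\le C$. This quantity is at most $16\log^4(2N)\psi(y)$ if $y\ge1/\{2\log(2N)\}$, and at most $C/N$ otherwise. Hence
$$|\partial_{tq}f|\le C\delta^{-2},\qquad \sum_{t,q}|\partial_{tq}f|\le C\delta^{-2}\log^8(2N). \tag{17}$$

Take $G$ independent of $F$. Since $F_t$ is in the fourth chaos, $E(F_t\phi)=E(\nabla F_t\cdot\nabla\phi)/4$ for smooth $\phi$ whose derivatives grow at most polynomially. Gaussian interpolation and Lemma 3 give
$$Ef(F)-Ef(G)=\frac12\int_0^1\sum_{t,q}E\big[\partial_{tq}f(\sqrt xF+\sqrt{1-x}\,G)\,(\tau'+\tau'')(a_t,a_q)\big]\,dx .$$

For the terms $\tau'$ with both indices in $\mathcal B$, use the first bound in (17) and $\|\tau'\|_{L^2}\le C(\rho_t\rho_q)^{1/2}$. Every other $\tau'$ or $\tau''$ has $L^2$ norm at most $C\min(n,r)^{-1/2}$. For these, use the second bound in (17) and Lemma 1(i). By (15),
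$$\sum_{t\in\mathcal N\cap\mathcal B}\rho_t^{1/2}\le C\eta^{1/2}\sum_{j>j_0}m_je^{-j/8}\le C\eta^{1/2}\delta^{-5}e^{-j_0/10}.$$
Therefore, uniformly in $z$,
$$|Ef(F)-Ef(G)|\le C\eta\,\delta^{-12}e^{-j_0/5}+C\delta^{-2}\min(n,r)^{-1/2}\log^{12}(2N).$$
The first term tends to zero because $\delta^{-12}e^{-j_0/5}$ is bounded in both cases. The second tends to zero by A2.

*Step 4: anti-concentration.* We use the argument of Chernozhukov et al. (2015). After duplicate coordinates are removed, $\max_{\mathcal N}G_t$ has density $\varphi(z)\pi(z)$, where
$$\pi(z)=\sum_t\operatorname{pr}\{G_q-R_{tq}G_t\le(1-R_{tq})z\ \text{ for all }q\}.$$
Since $\pi$ is nondecreasing, $\pi(z)\int_z^\infty\varphi\le1$. The density is thus at most $1+|z|$.

Steps 2 and 3 move the threshold by at most $C\delta$ and add $C\delta+o(1)$ to the probabilities. The difference in Theorem 3 is therefore at most $C\delta(1+|u|)+o(1)=C\delta_0+o(1)$. Let $\delta_0\to0$. ∎

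### S5. Proof of Theorem 4

Realize $G_t$ as $\mathsf G(a_t)$, where $\mathsf G$ is an isonormal Gaussian process on the space of operators. We use Slepian's (1962) inequality: among centered Gaussian vectors with unit variances, increasing the correlations increases $\operatorname{pr}(\max\le u)$. It has the following consequence.

*Comparison principle.* Consider two finite families of positive semidefinite operators of unit $\|\cdot\|_2$ norm. Suppose that within each family the inner products are at least $e^{-|x_t-x_q|}$, for labels $x_t$ in an interval of length $\ell$. Then the maximum of $\mathsf G$ over both families is at most $u$ with probability at least $H_\ell(u)^2$.

Indeed, inner products across the families are nonnegative, so we may compare with two independent copies of $\mathcal U$. By (5), the hypothesis holds for any normalized $\preceq$-increasing sequence, with the logarithms of the norms as labels.

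*Part (a).* Let $t+1\le T/2$. For $s\le t<t+1<h$, (6) with $1-\gamma=t/(T-t-1)$ gives
$$K_{s,t+1}\preceq\frac{T-t-1}{T-2t-1}K_{sh}+\frac{T-t-1}tK_{t+1,h}.$$
Sum over $s$, average over $h$, and add $\sum_{s\le t,\,h>t+1}K_{sh}$ to both sides. This yields
$$B_t\preceq\frac{T-2t}{T-2t-1}B_{t+1}.$$
Hence $c_tB_t$ is increasing on $t\le T/2$, where $c_t=\prod_{s<t}(T-2s)/(T-2s-1)$. Since $\{k/(k-1)\}^2\le k/(k-2)$ for $k\ge3$, telescoping gives $c_t^2\le2T$. By (9), the logarithms of the norms range over an interval of length at most $\log(T\sqrt{2T})=\ell_T$. The comparison principle proves (a).

*Two reductions.* Let $t_1=\lfloor T/\log^2T\rfloor$. By Lemmas 1(iii) and 4, the maximum of $|G_t|$ over $t_*>t_1$ is $O_p\{(\log\log\log T)^4\}=o_p(u_T)$. These indices can be ignored.

Next, perturbing at most $T$ Gaussian variables by centered Gaussian errors of standard deviation $O(1/\log T)$ changes their maximum by $O_p\{(\log T)^{-1/2}\}=o_p(1/u_T)$. Such a change does not affect the limit (4). We may therefore replace each $B_t$ by any operator with relative error $O(1/\log T)$ in $\|\cdot\|_2$.

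*Upper bound in (c).* For $t\le t_1$, Lemma 4 allows us to replace $tA_t$ by $\Theta_t$. This sequence is increasing, and the logarithms of its norms range over an interval of length at most $\log T$. The comparison principle and (4) give
$$\liminf\operatorname{pr}(\max G_t\le u_T)\ge(1-\alpha)^2$$
along every sequence of models.

*Upper bound in (b).* Under stationarity, $\langle K_{sh},K_{s'h'}\rangle=\|(\Phi_s-\Phi_h)(\Phi_{s'}-\Phi_{h'})^*\|_2^2$ is invariant under a common shift of the four indices. For $t\le t_1$, put
$$\tilde B_t=\sum_{s\le t}\sum_{d=1}^{T-t_1}K_{s,s+d}.$$
Then $\tilde B_t-B_t=E_1-E_2$, where
$$E_1=\sum_{s<h\le t}K_{sh},\qquad 0\preceq E_2\preceq\sum_{s\le t}\sum_{h>T-t_1}K_{sh}.$$
Averaging (6) over $g>T/2$ gives
$$E_1\preceq\frac{4t}TB_t,\qquad E_2\preceq\frac{4t_1}TB_t+\frac{4t}TW,\qquad W=\sum_{g>T/2}\ \sum_{h>T-t_1}K_{gh}.$$

Shift the indices of $W$ to the left by $jt_1$, for $0\le j<\nu=\lfloor T/(2t_1)\rfloor$. The resulting operators have equal norms and involve disjoint sets of ordered pairs. Superadditivity and (9) give
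$$\nu\|W\|_2^2\le\|2TQ\|_2^2\le4T^2\|B_t\|_2^2/t^2 .$$
Hence $\|\tilde B_t-B_t\|_2\le C\|B_t\|_2/\log T$, and we may work with $\tilde B_t$.

The $t$ inner sums in $\tilde B_t$ have nonnegative inner products that depend only on the lag. Thus $b(t)=\|\tilde B_t\|_2^2$ is convex with $b(0)=0$. For $t<q\le t_1$,
$$2\langle\tilde B_t,\tilde B_q\rangle=b(t)+b(q)-b(q-t)\ge b(t)+\frac tq\,b(q)\ge2\Big\{\frac tq\,b(t)b(q)\Big\}^{1/2}.$$
The comparison principle applies with labels $\frac12\log t$. By (4), $\liminf\operatorname{pr}(\max G_t\le u_T)\ge1-\alpha$.

*A family of models.* Let $\Gamma_s=\gamma_s^\top\otimes\Sigma^{1/2}$ for unit vectors $\gamma_s$. Then $\langle K_{sh},K_{s'h'}\rangle$ is proportional to
$$\langle\gamma_s\gamma_s^\top-\gamma_h\gamma_h^\top,\ \gamma_{s'}\gamma_{s'}^\top-\gamma_{h'}\gamma_{h'}^\top\rangle^2 .$$
Given $x_1,\dots,x_T\in\mathbb R^T$, not all equal, take $\gamma_s\propto(1,\delta x_s)$ and let $\delta\to0$. The correlation matrix $R$ converges to that of
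$$\zeta_t=\sum_{s\le t<h}(x_s-x_h)^\top\Xi\,(x_s-x_h),$$
where $\Xi$ has independent $N(0,1)$ entries. For each $T$ we may take $\delta$ as small as we wish, so it suffices to study $\zeta$.

Take $x_s=\sqrt{d_s}\,e_s$, where $e_s$ is the $s$th standard basis vector. Temporal independence, $\gamma_s=e_s$, gives exactly the correlations of $\zeta$ with $d\equiv1$. We have
$$\zeta_t=(T-t)\sum_{s\le t}d_s\Xi_{ss}+\zeta_t',\qquad \operatorname{sd}(\zeta_t')\le t\Big(\sum_hd_h^2\Big)^{1/2}+\Big(2\sum_{s\le t}d_s\sum_hd_h\Big)^{1/2}. \tag{18}$$
After standardization, the main term is $\mathcal U$ sampled at the labels $\frac12\log b_t$, where $b_t=\sum_{s\le t}d_s^2$. The main terms at the two ends of the time axis are independent.

If the labels have mesh $O(1/\log T)$ in an interval of length $O(\log T)$, Lemma 1(ii) shows that the sampled maximum differs from the supremum by $o_p(1/u_T)$.

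*Lower bound in (b).* Take $d\equiv1$ and $\log T\le t\le t_1$. The relative error in (18) is $O(1/\log T)$, the mesh is $O(1/\log T)$, and the labels span a length $\{1/2-o(1)\}\log T$. Using both ends and (4), we get $\limsup\operatorname{pr}(\max G_t\le u_T)\le1-\alpha$.

*Lower bound in (c).* Let $k=\lceil\log^2T\rceil$. Take $d_s=d_{T+1-s}=T^{s/k}$ for $s\le k$, and $d_s=0$ elsewhere. For $(\log T)^{3/2}\le t\le k$, the relative error in (18) is at most $Ck^{3/2}/d_t=o(1/\log T)$. Moreover,
$$T^{2/k}\le b_{t+1}/b_t\le T^{2/k}+1/t\qquad(t<k).$$
So the mesh is $O(1/\log T)$ and the labels span a length $\{1-o(1)\}\log T$. Using both ends and (4), we get $\limsup\operatorname{pr}(\max G_t\le u_T)\le(1-\alpha)^2$. ∎

### S6. Proof of Theorem 5

In both parts a subject's measurement is $(y_s,\varepsilon_s)$, as at the end of Section S2.

*Part (a).* Let $t^\circ=\lfloor T/2\rfloor$ and $k=\lfloor T/p\rfloor$. Take $y_s=\xi$ for $s\le t^\circ$ and $y_s=\xi'$ otherwise. Let $\varepsilon_s$ be constant on the first $k$ times and on the last $k$ times, and otherwise independent. By (8),
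$$\|Q\|_2^2\le(T+2k^2)p^2+T^2\le CT^2 .$$
It follows from (9) that $\|A_{t^\circ}\|_2\le C$.

On matrices supported on the coordinates of $\varepsilon_1$, the map $\Psi_1$ is $1-k/T$ times an isometry. Hence $\|\Psi_1^*\Psi_1\|_2\ge cp$ and $\|\Theta_k\|_2\ge k\|\Psi_1^*\Psi_1\|_2\ge cT$. The labels $\theta_t$ with $k\le t\le T/2$ therefore lie in an interval of bounded length. For $t\le k$, (9) gives $B_t=t(Q+T\Psi_1^*\Psi_1)$, so $a_t=a_k$.

The same holds on the right half, so Lemma 1 gives $E\max G_t\le C$. By Gaussian concentration,
$$\operatorname{pr}(\max G_t>u)\le e^{-(u-C)^2/2}\qquad(u>C). \tag{19}$$

Now condition on all the $(\xi_i,\xi_i')$. The conditional mean of $F(a_{t^\circ})$ is $\|A_{t^\circ}\|_2^{-1}$ times
$$\{8n(n-1)\}^{-1/2}\sum_{i\ne j}(\xi_i^2-\xi_i'^2)(\xi_j^2-\xi_j'^2)\ \xrightarrow{d}\ \sqrt2(\chi_1^2-1).$$
A centered Gaussian polynomial $\zeta$ of degree at most 4 is nonnegative with probability at least $c$. Indeed, $E\zeta_+=E|\zeta|/2\ge c\|\zeta\|_{L^2}$, and the Cauchy–Schwarz inequality applies. Using this conditionally, we obtain
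$$\liminf\operatorname{pr}\{F(a_{t^\circ})>u\}\ge c\operatorname{pr}(\chi_1^2>1+Cu)\ge ce^{-Cu}\qquad(u>0).$$
By Lemma 2, $\hat D_{nt^\circ}/\sigma_{nt^\circ}=F(a_{t^\circ})+o_p(1)$ and $\mathcal M_n\ge F(a_{t^\circ})+o_p(1)$. For a large fixed $u$, the lower bound exceeds both the normal tail and (19). This proves (a).

*Part (b).* Let $b=\lceil\log^4T\rceil$, $s_0=0$ and $s_j=p^2b^j$ for $1\le j\le J$, where $J$ is the largest integer with $s_J\le T/b$. Then $c\log T/\log\log T\le J\le\log T$.

Let $\xi_0,\dots,\xi_J$ be independent standard normal variables. Take $y_s=\xi_j$ for $s_{j-1}<s\le s_j$ and $y_s=\xi_0$ for $s>s_J$. Let the $\varepsilon_s$ be independent.

Split $\Phi_s=\Phi_s^0+\Phi_s^1$, where $\Phi_s^0$ keeps only the $(1,1)$ entry of the image. The two ranges are orthogonal, so $A_t=A_t^0+A_t^1$ accordingly. Since $\Phi_s^1(\Phi_h^1)^*=0$ for $s\ne h$, the argument for (8) gives
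$$\|A_{s_j}^1\|_2\le4p/\sqrt{s_j}\le4b^{-1/2}.$$
All but a fraction $2/b$ of the pairs $s\le s_j<h$ have $(y_s,y_h)=(\xi_j,\xi_0)$. These pairs contribute one and the same rank-one operator $K^{(j)}$, with $\|K^{(j)}\|_2=2$, and the other pairs contribute operators of norm at most 2. Hence $\|a_{s_j}-K^{(j)}/2\|_2\le Cb^{-1/2}$, and
$$\max_j|F(a_{s_j})-F(K^{(j)}/2)|=O_p\{(J/b)^{1/2}\}=o_p(1).$$

With $\zeta_{ij}=\xi_{ij}^2-\xi_{i0}^2$,
$$F(K^{(j)}/2)=\frac{(\sum_i\zeta_{ij})^2-\sum_i\zeta_{ij}^2}{2\{8n(n-1)\}^{1/2}} .$$
By Lemma 1(i), $\max_jn^{-1}\sum_i\zeta_{ij}^2=4+o_p(1)$.

The variables $n^{-1/2}\sum_i(\xi_{ij}^2-1)$, $0\le j\le J$, are independent standardized chi-square sums of variance 2. Cramér's moderate deviation theorem gives normal tail probabilities, up to a factor $1+o(1)$, at thresholds of order $o(n^{1/6})$. Each variable therefore exceeds $(\log J)^{1/2}$ with probability $J^{-1/4+o(1)}$. With probability tending to one, some variable with $j\ge1$ does so, while the variable with $j=0$ is $O_p(1)$.

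Thus $\max_jF(a_{s_j})\ge c\log J$ with probability tending to one. By Lemmas 1(i) and 2, $e(a_{s_j})$ and $v(a_{s_j},a_{s_j})$ are $o_p(1)$ uniformly in $j$. Hence $\mathcal M_n\ge c\log\log T>u_T$ with probability tending to one. ∎
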